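\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\N{\mathbb N}
\def\ve{\varepsilon}
\def\eqd{\stackrel{d}{=}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\noindent{\large\bf The Multivariate Puri--Rubin Characterization}

\medskip
\noindent{\large\bf and Goodness-of-fit Tests Based on It.}

\bigskip\bigskip

\parbox{15cm}{\small We find all random vectors $X$ in $(0,1]^d$ that have the same law as the vector with coordinates $\min(X_j/Y_j,Y_j/X_j)$, where $Y$ is an independent copy of $X$. If the marginals are continuous and no coordinate is a power of another, the coordinates must be mutually independent and have power function distributions. When atoms are allowed, there are further dependent solutions, which we construct from binary linear codes. The characterization gives parameter-free tests of the joint hypothesis of independence and power function marginals. The Kolmogorov type test is consistent against every absolutely continuous alternative. For each regular local alternative, integral tests with suitable polynomial weights have local Bahadur efficiency arbitrarily close to one.}

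\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A characterization by equidistribution can yield a goodness-of-fit test in which the unknown parameters need not be estimated. Many such tests exist for univariate families. Nikitin's survey \cite[Section 9.6]{survey} lists the multivariate case among the open directions. One obstacle is that an identity applied to each coordinate tends to say little about dependence. P\'olya's identity $(X+Y)/\sqrt2\eqd X$ holds for a centred normal vector with any covariance. Desu's identity $2\min(X,Y)\eqd X$ holds for all Marshall--Olkin vectors.

Let ${\cal P}_d$ be the family of distribution functions (d.f.'s)
$$
F(x)=x_1^{\lambda_1}\cdots x_d^{\lambda_d},\qquad x\in(0,1)^d,\quad \lambda_1,\dots,\lambda_d>0 .
$$
For $x,y\in(0,1]^d$ let $x\diamond y$ be the vector with coordinates $\min(x_j/y_j,y_j/x_j)$. Nikitin and Volkova \cite{NV} tested fit to ${\cal P}_1$ by means of the Puri--Rubin identity
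\begin{equation}\label{PR}
X\diamond Y\eqd X,\qquad X,Y\ \text{i.i.d.}
\end{equation}
Other univariate tests based on it are studied in \cite{CMNO}. We show that for vectors this one identity determines the dependence as well as the marginals.

\begin{theorem}\label{main}
Let $X$ take values in $(0,1)^d$ and have continuous marginals. Then \eqref{PR} holds iff there are independent uniform variables $U_1,\dots,U_k$ such that every coordinate of $X$ is a positive power of one of them. In particular, if no coordinate is a.s.\ a power of another, \eqref{PR} holds iff the d.f.\ of $X$ belongs to ${\cal P}_d$.
\end{theorem}

No joint density is assumed. In Theorem \ref{all} we remove the continuity assumption too and list all solutions. The additional ones are discrete in some coordinates, and these coordinates can be dependent. Their dependence is determined by a binary linear code.

For $Z=-\ln X\in[0,\infty)^d$, identity \eqref{PR} reads
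\begin{equation}\label{abs}
|Z-Z'|\eqd Z .
\end{equation}
Here $Z'$ is an independent copy of $Z$, and absolute values are taken coordinatewise. We will use the known answer for $d=1$, due to Puri and Rubin \cite{PR} and, in full generality, to \cite{LR,Stadje}; see also \cite{RS}.

\smallskip
\emph{For $d=1$ the solutions of \eqref{abs} are zero, the exponential variables, and the positive multiples of variables with law $\pi_q$, $0\le q<1$, where}
$$
\pi_q(0)=\tfrac12(1-q),\qquad \pi_q(k)=\tfrac12(1-q^2)q^{k-1},\quad k=1,2,\dots
$$

As far as we know, \eqref{abs} has not been solved for any $d\ge2$. The multivariate characterizations in \cite{Block,PR74} concern other properties. The univariate equation reduces to the integrated Cauchy functional equation, but for vectors the differences in the various coordinates have different signs and this reduction is unavailable.

We instead iterate \eqref{abs} on a binary tree and prove a zero--one law for maximal correlation. Tree processes and the multivariate equations attached to them come from \cite{AB,MSS}. The tensor product argument for maximal correlation goes back to Witsenhausen \cite{Wit}. Our constant $8/9$ plays the role of the Kesten--Stigum quantity in reconstruction on trees \cite{JM}, and nonlinear tree recursions which amplify small errors appear in \cite{TV}. The folding of two points by $x\mapsto|x-y|$ is a standard device for reflected walks, see e.g.\ \cite{LN}.

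Now let $X^{(1)},\dots,X^{(n)}$ be i.i.d.\ observations in $(0,1)^d$ whose d.f.\ $F$ has continuous marginals. We test $H_0\colon F\in{\cal P}_d$. Let $F_n$ be the empirical d.f., let $F_{n1},\dots,F_{nd}$ be its marginals, and put
$$
H_n(t)=\binom n2^{-1}\sum_{i<k}{\bf 1}\{X^{(i)}\diamond X^{(k)}\le t\}.
$$
For a polynomial $f$ in $d$ variables consider
\begin{align*}
I_n^f&=\int f\big(F_{n1}(t_1),\dots,F_{nd}(t_d)\big)\,d(H_n-F_n)(t),\\
D_n&=\sup_{t\in[0,1]^d}|H_n(t)-F_n(t)|.
\end{align*}
For $d=1$ and $f(u)=\frac12-u$ these are the statistics of \cite{NV}. Both are unchanged when the coordinates are raised to positive powers. Their null distributions therefore do not depend on $\lambda_1,\dots,\lambda_d$, and under $H_0$ we may take the sample to be uniform.

We measure efficiency as in Bahadur \cite{Bah}. Suppose that $T_n\to b(\theta)$ a.s.\ under an alternative indexed by $\theta$, and that $n^{-1}\ln\P(T_n\ge a)\to-k(a)$ under $H_0$, with $k$ continuous near $b(\theta)$. Then the exact slope is $c(\theta)=2k(b(\theta))$. It is at most $2K(\theta)$, where $K(\theta)$ is the Kullback--Leibler distance from the alternative to ${\cal P}_d$. The local efficiency is $\lim_{\theta\downarrow0}c(\theta)/(2K(\theta))$.

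\section{Continuous marginals}

For a nonconstant random variable $Z$ and a random element $W$ of a standard Borel space put
$$
r(Z,W)=\sup_f\frac{\Var\E[f(Z)\mid W]}{\Var f(Z)},
$$
the supremum being over $f$ with $0<\Var f(Z)<\infty$. This is the squared maximal correlation. It vanishes iff $Z$ and $W$ are independent, and it cannot increase when $W$ is replaced by a function of $W$.

For independent $Z',Z''$ we will use the orthogonal decomposition
\begin{equation}\label{hoeff}
f(|Z'-Z''|)=\text{const}+f_1(Z')+f_2(Z'')+f_{12}(Z',Z''),
\end{equation}
where $f_1,f_2$ are centred and $f_{12}$ is centred in each argument.

\begin{lem}\label{rec}
Let the pairs $(Z',W')$ and $(Z'',W'')$ be independent, and put $r'=r(Z',W')$, $r''=r(Z'',W'')$. Suppose that $\|f_1\|^2+\|f_2\|^2\le\kappa\Var f(|Z'-Z''|)$ for all $f$. Then
$$
r\big(|Z'-Z''|,(W',W'')\big)\le\kappa\max(r',r'')+(1-\kappa)r'r''.
$$
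For standard exponential $Z',Z''$ one may take $\kappa=8/9$.
\end{lem}

\begin{proof}
Let $P'$ be conditional expectation given $W'$, acting on centred functions of $Z'$, and define $P''$ likewise. Their squared norms are $r'$ and $r''$. Conditioning on $(W',W'')$ sends the last three terms of \eqref{hoeff} to $P'f_1$, $P''f_2$ and $(P'\otimes P'')f_{12}$, which are again orthogonal. The resulting variance is thus at most
$$
\max(r',r'')(\|f_1\|^2+\|f_2\|^2)+r'r''\|f_{12}\|^2 .
$$
Since $r'r''\le\max(r',r'')$, the first assertion follows.

For the second, pass to the uniform variables $e^{-Z'},e^{-Z''}$. For centred $f\in L^2(0,1)$ both $f_1$ and $f_2$ equal
\begin{equation}\label{R1}
R_1f(u):=\int_0^1f(u\diamond v)\,dv=\int_u^1f(u/v)\,dv=u\int_u^1f(t)t^{-2}\,dt,
\end{equation}
because the integral over $v<u$ is $u\int_0^1f=0$. The function $u\mapsto f(u/v){\bf 1}\{u<v\}$ has norm $\sqrt v\,\|f\|$. Minkowski's inequality gives
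\begin{equation}\label{23}
\|R_1f\|\le\tfrac23\|f\| ,
\end{equation}
and $2\cdot(2/3)^2=8/9$.
\end{proof}

Identify the vertices of the binary tree with finite words $v$ in the letters $0,1$. The root is $\varnothing$, and the children of $v$ are $v0$ and $v1$. Given a pair $(Z,W)$, place independent copies $(Z(v),W(v))$ at the $2^n$ vertices of level $n$, and define $Z(v)=|Z(v0)-Z(v1)|$ at the vertices above. Let
$$
r_n=r\big(Z(\varnothing),(W(v))_{|v|=n}\big).
$$
The next theorem says that any uncertainty about the leaves, however small, eventually destroys all information about the root.

\begin{theorem}\label{forget}
Let $Z$ be standard exponential and not a.s.\ equal to a function of $W$. Then $r_n\le c\,(8/9)^n$ for all $n$, where $c$ depends on the law of $(Z,W)$.
\end{theorem}

\begin{proof}
All $Z(v)$ are standard exponential, so Lemma \ref{rec} gives $r_{n+1}\le\frac89r_n(1+r_n/8)$. If $r_2<1$, then $r_n$ decreases geometrically from $n=2$ on. The product $\prod(1+r_n/8)$ then converges, and the theorem follows. It remains to prove that $r_2<1$.

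For $n=2$ we have $Z(\varnothing)=\big||Z-Y_1|-Y_2\big|$, where $Z=Z(00)$, $Y_1=Z(01)$ and $Y_2=Z(1)$ are independent. Let $\tilde Z$ be a copy of $Z$ which is conditionally independent of it given $W(00)$, the pair being independent of $Y_1,Y_2$. Revealing $Y_1,Y_2$ can only decrease the expected conditional variance. Hence
\begin{equation}\label{twopoint}
\E\Var\big[f(Z(\varnothing))\mid (W(v))_{|v|=2}\big]\ge\tfrac12\E\Big(f\big(\big||Z-Y_1|-Y_2\big|\big)-f\big(\big||\tilde Z-Y_1|-Y_2\big|\big)\Big)^2 .
\end{equation}
By assumption there is $\delta>0$ for which the event $Z+\delta\le\tilde Z\le1/\delta$ has probability $p>0$. Fix values $z,\tilde z$ in this event. For $s,t>0$ with $|s-t|<\delta$ put
$$
y_1=\tfrac12(z+\tilde z+t-s),\qquad y_2=\tfrac12(\tilde z-z+s+t).
$$
Then $z<y_1<\tilde z$, $\ y_2-|z-y_1|=s$, $\ y_2-|\tilde z-y_1|=t$, and $y_1+y_2=\tilde z+t$. The Jacobian has absolute value $1/2$. So the right side of \eqref{twopoint} is at least $\frac14pe^{-1/\delta}Q$, where
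$$
Q=\iint_{s,t>0,\ |s-t|<\delta}(f(s)-f(t))^2e^{-t}\,ds\,dt .
$$

We finish by showing that $\Var f(Z)\le c_\delta Q$. Put $g(t)=\delta^{-1}\int_t^{t+\delta}f$, and take norms in $L^2(e^{-t}dt)$. Jensen's inequality gives
$$
\|f-g\|^2\le Q/\delta,\qquad\|f(\cdot+\delta)-g\|^2\le e^\delta Q/\delta .
$$
Since $g'=(f(\cdot+\delta)-f)/\delta$, it follows that $\|g'\|^2$ is at most a constant times $Q$. Also $g(t)-g(0)=\int_0^tg'(t-y)\,dy$, so Minkowski's inequality gives $\|g-g(0)\|\le\|g'\|\int_0^\infty e^{-y/2}dy=2\|g'\|$. Hence $\Var f(Z)\le\|f-g(0)\|^2\le c_\delta Q$.
\end{proof}

\begin{cor}\label{01}
Let the vector $(Z,W)$ solve \eqref{abs}, with $Z$ a standard exponential coordinate. Then $Z$ is either independent of $W$ or a.s.\ a function of $W$.
\end{cor}

\begin{proof}
Take iterated absolute differences of the $W(v)$ as well. The pair obtained at the root has the law of $(Z,W)$, so $r(Z,W)\le r_n$ for all $n$.
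\end{proof}

The following lemma deals with the second possibility. Here $\N=\{0,1,2,\dots\}$.

\begin{lem}\label{fe}
Let $S$ be $[0,\infty)$ with Lebesgue measure or $\N$ with counting measure. Let $\psi\colon S^k\to[0,\infty)$ be measurable and not essentially bounded. Suppose that $|\psi(x)-\psi(y)|$ agrees a.e.\ with a function of the vector $|x-y|$. Then $\psi(x)=\alpha+\beta x_i$ a.e.\ for some $i$, $\alpha$ and $\beta>0$.
\end{lem}

\begin{proof}
Fix $u\in S^k$. Then $|\psi(x+u)-\psi(y+u)|=|\psi(x)-\psi(y)|$ a.e. Thus $|s-s'|=|t-t'|$ for any two points $(s,t),(s',t')$ in the essential range of $x\mapsto(\psi(x),\psi(x+u))$. This range therefore lies on a line $t=\pm s+\ell(u)$. The sign is plus, since $t\ge0$ and $s$ is unbounded above. So $\psi(x+u)=\psi(x)+\ell(u)$ for a.e.\ $x$.

The function $\ell$ is additive. It is nonnegative, since $\psi(x)+n\ell(u)\ge0$ for all $n$. Hence $\ell(u)=\sum\beta_iu_i$. For $\psi_0=\psi-\ell$ we have $\psi_0(x)=\psi_0(x+u)=\psi_0(u)$ for a.e.\ $(x,u)$, so $\psi_0$ is a.e.\ constant.

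Finally, exchanging $x_i$ and $y_i$ does not change $|x-y|$, so it does not change $|\sum\beta_j(x_j-y_j)|$. This gives $|\beta_i+\beta_j|=|\beta_i-\beta_j|$ for $i\ne j$. Thus exactly one $\beta_i$ is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Sufficiency follows from the univariate case. Conversely, let $Z=-\ln X$ solve \eqref{abs}. Every subvector is again a solution, so each coordinate is exponential. Rescale the coordinates to have mean one, and keep one representative from each class of a.s.\ equal coordinates. We prove by induction that the remaining ones are independent.

Suppose that $Z_1,\dots,Z_k$ are independent and $Z_{k+1}$ is not independent of them. By Corollary \ref{01}, $Z_{k+1}=\psi(Z_1,\dots,Z_k)$. The vector $|Z-Z'|$ satisfies the same relation, so $|\psi(x)-\psi(y)|=\psi(|x-y|)$ a.e. Lemma \ref{fe} gives $Z_{k+1}=\alpha+\beta Z_i$ for some $i\le k$. Both variables are standard exponential, so $Z_{k+1}=Z_i$, which was excluded.
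\end{proof}

\section{Arbitrary marginals}

By Kolmogorov's extension theorem, every solution $Z$ of \eqref{abs} has a \emph{tree process} $(Z(v))$ on the infinite binary tree. On each level its values are independent copies of $Z$, and $Z(v)=|Z(v0)-Z(v1)|$. The subtrees at $0$ and $1$ are independent copies of the whole process.

On the integers $|k-l|\equiv k+l\pmod2$. Parity is the source of the dependent solutions, which we now construct.

Let $C\subset\mathbb F_2^m$ be a linear subspace on which no coordinate vanishes identically. A \emph{$C$-tree} is a process $\omega=(\ve(v))$ whose values on each level are independent and uniform on $C$, with $\ve(v)=\ve(v0)+\ve(v1)$. We write $\omega^v$ for its subtree at $v$ and $\omega_j=(\ve_j(v))$ for its $j$th coordinate, which is an $\mathbb F_2$-tree.

Let $\eta$ be an $\mathbb F_2$-tree and $0\le q<1$. Put $\gamma=(1-q^2)/(1+q^2)$ and define
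\begin{equation}\label{a}
a(v)=\begin{cases}0,&\eta(v)=1,\\ a(v0)a(v1)+\gamma\,(1-a(v0))(1-a(v1)),&\eta(v)=0.\end{cases}
\end{equation}
The children of a vertex labelled $0$ are both $0$ or both $1$, with equal probabilities. Its connected cluster of descendants labelled $0$ is a critical Galton--Watson tree, hence a.s.\ finite. So the recursion terminates.

Let $G$ be geometric, $\P(G=k)=(1-q^2)q^{2k}$ for $k\in\N$. Define a law $\nu_{q,\eta}$ on $\N$ as follows. If $\eta(\varnothing)=1$, it is the law of $1+2G$. If $\eta(\varnothing)=0$, it is the law of a variable equal to $0$ with probability $a(\varnothing)$ and to $2+2G$ otherwise.

Finally, for $q_1,\dots,q_m\in[0,1)$, let $\Lambda(C;q_1,\dots,q_m)$ be the law of a vector $N$ whose coordinates, given a $C$-tree $\omega$, are independent with laws $\nu_{q_j,\omega_j}$.

\begin{theorem}\label{all}
A random vector $Z$ in $[0,\infty)^d$ solves \eqref{abs} iff it has the law of a vector each of whose coordinates is a nonnegative multiple of one of the variables
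$$
\xi_1,\dots,\xi_k,\ N_1,\dots,N_m\qquad(k,m\ge0).
$$
Here the $\xi_i$ are independent standard exponential variables, and $N$ is independent of them and has one of the laws $\Lambda(C;q_1,\dots,q_m)$.
\end{theorem}

For example, $C=\{00,11\}$ with $q_1,q_2>0$ gives a dependent solution in which neither coordinate is a function of the other. The code $C=\{000,011,101,110\}$ gives coordinates which are pairwise but not mutually independent.

\begin{lem}\label{filter}
Write $\nu_\eta=\nu_{q,\eta}$. The following hold almost surely.

{\rm(i)} $\nu_\eta$ is the law of $|N'-N''|$ for independent $N',N''$ with laws $\nu_{\eta^0},\nu_{\eta^1}$.

{\rm(ii)} If $\eta$ is the tree of parities of the tree process of $\pi_q$, then $\nu_\eta$ is the conditional law of the root value given $\eta$.

{\rm(iii)} If $q>0$, then $c^{-1}q^k\le\nu_\eta(k)\le cq^k$ for all $k\equiv\eta(\varnothing)\pmod 2$, with $c=c(q)$.
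\end{lem}

\begin{proof}
Let $G'$ be an independent copy of $G$. Then $\P(G=G')=\gamma$. By lack of memory, $|2G-2G'|$ conditioned to be nonzero has the law of $2+2G$, and $|(1+2G)-(2+2G')|$ has the law of $1+2G$. Therefore the family consisting of the law of $1+2G$ and the mixtures of $0$ and $2+2G$ is closed under absolute differences. The mass at zero transforms by \eqref{a}. This proves (i).

The law $\pi_q$ gives mass $1/2$ to each parity. Its conditional laws given the parity belong to the above family, with mass $1-q$ at zero in the even case. So the law of the root, given the parities up to level $n$, is found by running \eqref{a} from level $n$ with initial value $1-q$ at the even vertices. For large $n$ the result is $\nu_\eta$, because the cluster of the root is finite. Martingale convergence proves (ii).

The second line of \eqref{a} is affine in each argument. At the corners of $[0,\gamma]^2$ its values lie in $[\gamma(1-\gamma),\gamma]$. By induction $a(v)$ lies in this interval whenever $\eta(v)=0$. As $0<\gamma<1$ for $q>0$, we get (iii).
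\end{proof}

In the next two lemmas $N$ is any solution of \eqref{abs} with marginals $\pi_{q_1},\dots,\pi_{q_m}$, and $\ve=N\bmod2$. The law of $\ve$ equals its own convolution square, so it is uniform on a subspace $C$. The parities of the tree process of $N$ form a $C$-tree $\omega$. We identify $N$ with $N(\varnothing)$ and write $\P_\omega$ for conditional probability given $\omega$. Under $\P_\omega$ the vectors $N(0),N(1)$ are independent, and the law of $N(v)$ is that of $N$ under $\P_{\omega^v}$.

\begin{lem}\label{marg}
Under $\P_\omega$ the coordinate $N_j$ has law $\nu_{q_j,\omega_j}$.
\end{lem}

\begin{proof}
Let $\chi$ be a character of $C$. Put $g(k)=\E[\chi(\ve)\mid N_j=k]$ and $s=\E g(N_j)^2$. We have
$$
\E[\chi(\ve)\mid N_j(0),N_j(1)]=g(N_j(0))\,g(N_j(1)),
$$
and $N_j$ is a function of $N_j(0),N_j(1)$. Hence $s\le s^2$, so $s$ is $0$ or $1$.

If $s=1$, then $\chi(\ve)=g(N_j)$ a.s., and $g(|k-l|)=g(k)g(l)$ on the support of $\pi_{q_j}$. This gives $g(k)=g(1)^k$ with $g(1)=\pm1$. In either case $g(k)$ depends only on the parity of $k$. As $\chi$ is arbitrary, $N_j$ and $\ve$ are conditionally independent given $\ve_j$.

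Apply this at the independent vertices of level $n$ and let $n\to\infty$. We find that $N_j$ has the same conditional law given $\omega$ as given $\omega_j$. Lemma \ref{filter}(ii) identifies this law.
\end{proof}

We now prove a version of Corollary \ref{01} conditional on $\omega$.

\begin{lem}\label{rel}
Let $q=q_j>0$, and let $W$ be a subvector of $N$. Either $N_j$ is independent of $W$ under $\P_\omega$ for a.e.\ $\omega$, or $N_j$ is a function of $W$ under $\P_\omega$ for a.e.\ $\omega$.
\end{lem}

\begin{proof}
Let $r(\omega)$ be $r(N_j,W)$ computed under $\P_\omega$. It is measurable, since the supremum may be restricted to finitely supported rational-valued $f$. Put $e=\ve_j(\varnothing)\in\{0,1\}$. For a function $f$ on $e+2\N$ put
$$
\Delta_i=f(e+2i+2)-f(e+2i),\quad i\ge0,\qquad\Delta_{-1}=0 .
$$
For any sequence with $u_{-1}=0$, Young's convolution inequality gives
$$
\sum_{i\ge0}q^{2i}u_i^2\le(1-q)^{-2}\sum_{i\ge0}q^{2i}(u_i-u_{i-1})^2 .
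$$
Using this twice, together with Lemmas \ref{filter}(iii) and \ref{marg}, we obtain
\begin{equation}\label{hardy}
\Var_\omega f(N_j)\le c_1\sum_{i\ge0}q^{2i}\Delta_i^2\le c_2\sum_{i\ge0}q^{2i}(\Delta_i-\Delta_{i-1})^2 .
\end{equation}
The constants $c_1,c_2,c_3$ here and below depend only on $q$.

\emph{Step 1: a recursion.} Consider \eqref{hoeff} for $N_j(0),N_j(1)$ under $\P_\omega$. Put $y=\ve_j(1)$ and $x=y+e+2i$. Take the mixed second difference of $f(|\cdot-\cdot|)$ over the four points of $\{x,x+2\}\times\{y,y+2\}$. It equals
$$
2f(e+2i)-f(e+2i+2)-f(|e+2i-2|).
$$
This is $-(\Delta_i-\Delta_{i-1})$ for $i\ge1$, and $-(2-e)\Delta_0$ for $i=0$. It is also the mixed second difference of $f_{12}$. Each of the four points has probability at least a constant times $q^{2i}$, and each point is used for at most two values of $i$. Hence the right side of \eqref{hardy} is at most $c_3\|f_{12}\|^2$.

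So Lemma \ref{rec} applies with some $\kappa=\kappa(q)\in(0,1)$. With $r'=r(\omega^0)$ and $r''=r(\omega^1)$, which are independent copies of $r=r(\omega)$, we get
\begin{equation}\label{randrec}
r\le\max(r',r'')\,\big(\kappa+(1-\kappa)\min(r',r'')\big).
\end{equation}

\emph{Step 2: either $r=1$ a.s.\ or $r=0$ a.s.} By \eqref{randrec}, $\P(r=1)\le\P(r=1)^2$, so this probability is $0$ or $1$. Suppose that it is $0$. For every $p\ge1$, \eqref{randrec} gives
$$
\E r^p\le2\,\E r^p\cdot\E\big(\kappa+(1-\kappa)r\big)^p .
$$
The last factor tends to zero as $p\to\infty$. Hence $\E r^p=0$ for large $p$.

\emph{Step 3.} Suppose that, with positive probability, $N_j$ is not a function of $W$ under $\P_\omega$. By Step 2 it suffices to show that $\P(r<1)>0$.

By countability there are a value $w$ and integers $z\ge0$, $l\ge1$ with the following property. For $\omega$ in a set $B$ of positive probability, both $(N_j,W)=(z,w)$ and $(N_j,W)=(z+2l,w)$ have positive $\P_\omega$-probability. Put $y=z+l-1$, so that $|z-y|=l-1$ and $|z+2l-y|=l+1$. The event
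$$
\omega^{00}\in B,\qquad\ve_j(01)\equiv y\pmod 2
$$
has positive probability. Fix $\omega$ in it. Since $W$ is a function of $W(00),N(01),N(1)$,
$$
\E_\omega\Var_\omega[f(N_j)\mid W]\ge\E_\omega\Var_\omega[f(N_j)\mid W(00),N(01),N(1)].
$$
On the right keep only the outcomes $W(00)=w$, $N_j(01)=y$ and $N_j(1)=l+1+e+2i$, $i\ge0$. These values of $N_j(1)$ have the parity prescribed by $\omega$. The two values $z$ and $z+2l$ of $N_j(00)$ then produce the root values $e+2i+2$ and $e+2i$. By Lemma \ref{filter}(iii) the right side is at least $c(\omega)\sum q^{2i}\Delta_i^2$, with $c(\omega)>0$ independent of $f$. Now \eqref{hardy} gives $r(\omega)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
By Lemma \ref{filter}(i), every law $\Lambda(C;q_1,\dots,q_m)$ solves \eqref{abs}. Independent products, rescaling and repetition of coordinates preserve \eqref{abs}. This proves sufficiency.

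Conversely, take any solution and discard its zero coordinates. Rescale the others to be standard exponential or of law $\pi_q$, and discard repetitions. Call the resulting coordinates $\xi_1,\dots,\xi_k$ and $N_1,\dots,N_m$.

The $\xi_i$ are independent by Theorem \ref{main}. Hence $\xi_i$ is not a function of $(N,\xi_1,\dots,\xi_{i-1})$, for otherwise it would take only countably many values given $\xi_1,\dots,\xi_{i-1}$. By Corollary \ref{01} it is independent of this vector. Thus $\xi$ is independent of $N$.

In view of Lemma \ref{marg}, it remains to show that the $N_j$ are independent under $\P_\omega$. Coordinates with $q_j=0$ are constant under $\P_\omega$, so we need only treat those with $q_j>0$. List these first. Suppose that $N_1,\dots,N_{j-1}$ are conditionally independent, $j\ge2$, and that $N_j$ is not conditionally independent of $W=(N_1,\dots,N_{j-1})$. We will show that $N_j$ repeats an earlier coordinate.

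Under $\P_\omega$ the vector $\lfloor W/2\rfloor$ takes every value in $\N^{j-1}$ with positive probability. Lemma \ref{rel} gives $N_j=\psi_\omega(\lfloor W/2\rfloor)$, where $\psi_\omega$ maps $\N^{j-1}$ onto $\ve_j+2\N$. For a.e.\ $\omega$, and all $w',w''\in\N^{j-1}$ with the parities prescribed at the vertices $0$ and $1$,
\begin{equation}\label{hom}
\big|\psi_{\omega^0}(\lfloor w'/2\rfloor)-\psi_{\omega^1}(\lfloor w''/2\rfloor)\big|=\psi_\omega\big(\lfloor|w'-w''|/2\rfloor\big).
\end{equation}
If $\ve(0)=\ve(1)$, this says that $|\psi_{\omega^0}(x)-\psi_{\omega^1}(y)|$ depends only on $|x-y|$.

Fix a finite set $B\subset\N^{j-1}$. The pair $(\ve,\psi_\omega|_B)$ has countably many possible values, so a.s.\ it takes a value of positive probability. The independent trees $\omega^0,\omega^1$ both produce this same value with positive probability. Hence, for a.e.\ $\omega$, the quantity $|\psi_\omega(x)-\psi_\omega(y)|$ depends only on $|x-y|$ for $x,y\in B$. Letting $B$ increase to $\N^{j-1}$, we can apply Lemma \ref{fe}. The range of $\psi_\omega$ then forces
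$$
\psi_\omega(x)=\ve_j+2x_{i(\omega)}\qquad\text{for some }i(\omega)<j .
$$
The right side of \eqref{hom} now involves only the coordinate $i(\omega)$ of $w'$ and $w''$. Therefore $i(\omega^0)=i(\omega^1)$ a.s., and by independence $i(\omega)$ is a constant $i$. Thus
\begin{equation}\label{last}
N_j-N_i=\ve_j-\ve_i\quad\text{a.s.},
\end{equation}
the parities being read as the integers $0$ and $1$.

If $\ve_i$ and $\ve_j$ were different functionals on $C$, the pair $(\ve_i,\ve_j)$ would take all four values. Then $(N_i,N_j)$ would take the values $(2,3)$ and $(1,0)$ with positive probability. By \eqref{abs} it would also take the value $(1,3)$, contrary to \eqref{last}. Hence $N_j=N_i$ a.s., which was excluded.
\end{proof}

\section{Statistics $I_n^f$}

From now on norms and inner products are those of $L^2((0,1)^d)$, and $L_0^2$ is the subspace of centred functions. For $f\in L^2_0$ put
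$$
Rf(x)=\int f(x\diamond y)\,dy,\qquad Af=2Rf-f .
$$
The scores of ${\cal P}_d$ at the uniform law are the orthonormal functions $1+\ln x_j$. Let $\cal H$ be their orthogonal complement in $L_0^2$.

\begin{lem}\label{iso}
The bounded operator $A$ maps $L_0^2$ bijectively onto $\cal H$, and $\|f\|\le9\|Af\|$ in every dimension.
\end{lem}

\begin{proof}
Decompose $L_0^2$ into the orthogonal sum of the spaces $L_J=\bigotimes_{j\in J}L_0^2(0,1)$, $\varnothing\ne J\subset\{1,\dots,d\}$. Each is invariant under $R$, which acts on it as a tensor power of $R_1$. If $|J|\ge2$, then $L_J\subset\cal H$, and \eqref{23} gives $\|2R\|\le8/9$ on $L_J$. So $A$ is invertible there, with inverse of norm at most $9$.

For $|J|=1$ we use \eqref{R1}. Fubini's theorem gives $\int R_1f\ln u\,du=\frac12\int f\ln u\,du$, so $Af\perp\ln u$. If $Af=0$, then $y(u)=\int_u^1f(t)t^{-2}dt$ satisfies $y'=-2y/u$ and $y(1)=0$, so $f=0$.

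Given $h\perp1,\ln u$, put $\bar h(u)=u^{-1}\int_0^uh$ and $f=2\bar h-h$. Then $f$ is centred, and $\|f\|\le5\|h\|$ by Hardy's inequality. Since $f(t)t^{-2}=-(\bar h(t)/t)'$ and $\bar h(1)=0$, we have $R_1f=\bar h$. Thus $Af=h$.
\end{proof}

Let $f\ne0$ be a centred polynomial and $M=2+\deg f$. Expand the powers of $F_{nj}$ in $I_n^f$ as averages of products of indicators. Terms with repeated indices contribute $O(1/n)$, uniformly in the sample. The remainder is a $U$-statistic of degree $M$ whose kernel is the symmetrization of
$$
\Phi(x^{(1)}\diamond x^{(2)};x^{(3)},\dots,x^{(M)})-\Phi(x^{(1)};x^{(3)},\dots,x^{(M)}).
$$
Here $\Phi$ is bounded, and $\E\,\Phi(t;X^{(3)},\dots,X^{(M)})=f(t)$ for a uniform sample.

By \eqref{PR}, this expression has zero conditional mean given $X^{(3)},\dots,X^{(M)}$. Its conditional means given $X^{(1)}$ and given $X^{(2)}$ are $Rf-f$ and $Rf$. So the kernel is centred, and its projection is $Af/M$, which is nonzero by Lemma \ref{iso}.

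Consider a $U$-statistic of degree $M$ with a bounded centred kernel whose projection has variance $\sigma^2>0$. It is asymptotically normal with variance $M^2\sigma^2/n$ \cite{H48}. Its large deviation rate exists, is continuous for small $a>0$, and is equivalent to $a^2/(2M^2\sigma^2)$ as $a\to0$; see \cite{NP} or \cite[Theorem 2]{survey}. These results cover vector observations, since the cube is isomorphic to $(0,1)$ as a measure space. We obtain the following.

\begin{theorem}\label{LD}
Under $H_0$, $\sqrt n\,I_n^f\stackrel d\to{\cal N}(0,\|Af\|^2)$. For small $a>0$,
$$
\lim_{n\to\infty}n^{-1}\ln\P(I_n^f\ge a)=-k_f(a),
$$
where $k_f$ is continuous and $k_f(a)\sim a^2/(2\|Af\|^2)$ as $a\to0$.
\end{theorem}

Call a family of densities $g_\theta=1+\theta h_\theta$, $\theta>0$, a \emph{regular alternative} if $h_\theta\to h$ in $L^2$ as $\theta\to0$ and the projection $h_0$ of $h$ on $\cal H$ is nonzero. The next lemma is the multivariate form of \cite[Lemma 2.2]{NV}.

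\begin{lem}
For a regular alternative, $2K(\theta)\sim\theta^2\|h_0\|^2$ as $\theta\to0$.
\end{lem}

\begin{proof}
Put $m_j=-\int g_\theta\ln x_j=1-\theta\langle h_\theta,\ln x_j\rangle$. The infimum defining $K(\theta)$ is attained at $\lambda_j=1/m_j$, and
$$
K(\theta)=\int g_\theta\ln g_\theta-\sum_j(m_j-1-\ln m_j).
$$
The function $((1+u)\ln(1+u)-u)/u^2$ is bounded on $[-1,\infty)$ and tends to $1/2$ at zero. Since $h_\theta^2\to h^2$ in $L^1$, the integral is $\frac12\theta^2\|h\|^2+o(\theta^2)$. The sum is $\frac12\theta^2\sum_j\langle h,1+\ln x_j\rangle^2+o(\theta^2)$.
\end{proof}

Under $g_\theta$ the statistic converges a.s.\ to the mean of its kernel. Expanding the product density $\prod_i(1+\theta h_\theta(x^{(i)}))$ shows that this mean is $\theta\langle Af,h\rangle+o(\theta)$. Since $Af\in\cal H$, we may replace $h$ by $h_0$. If $\langle Af,h_0\rangle>0$, the test which rejects for large $I_n^f$ therefore has local efficiency
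\begin{equation}\label{eff}
\operatorname{eff}(I^f)=\frac{\langle Af,h_0\rangle^2}{\|Af\|^2\,\|h_0\|^2}.
\end{equation}

\textbf{Farlie--Gumbel--Morgenstern alternative.} Let $d\ge2$, $h(x)=\prod_j(1-2x_j)$ and $g_\theta=1+\theta h$. Any $d-1$ coordinates are then independent and uniform, so only a test using all $d$ coordinates can detect this alternative.

Take $f=-h$. For $p(u)=1-2u$, formula \eqref{R1} gives $R_1p(u)=1-u+2u\ln u$. Hence $\langle R_1p,p\rangle=\frac13\|p\|^2$ and $\|R_1p\|^2=\frac29\|p\|^2$. By \eqref{eff},
$$
\operatorname{eff}(I^f)=\frac{(3^d-2)^2}{(3^d-2)^2+2^{d+2}-4}.
$$

\begin{table}[h]\centering
\caption{\it Local Bahadur efficiency of $I_n^f$ against this alternative.}
\medskip
\begin{tabular}{|c|c|}
\hline Dimension & Efficiency\\ \hline
2 & 0.803\\ 3 & 0.957\\ 4 & 0.990\\ \hline
\end{tabular}
\end{table}

\section{Statistic $D_n$}

The main use of Theorem \ref{main} is that the Kolmogorov type test detects dependence of every form. Let $H$ be the d.f.\ of $X\diamond Y$ and put $b_F=\sup_t|H(t)-F(t)|$.

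\begin{theorem}
Under $H_0$, for $a>d/n$,
\begin{equation}\label{tail}
\P(D_n\ge a)\le2n^d\exp\big(-\tfrac12\lfloor n/2\rfloor(a-d/n)^2\big).
\end{equation}
Let $F\notin{\cal P}_d$ have continuous marginals, and suppose that no coordinate is a.s.\ a power of another. Then $b_F>0$, the test based on $D_n$ is consistent against $F$, and its $P$-values $L_n$ satisfy
$$
\liminf_{n\to\infty}\big(-2n^{-1}\ln L_n\big)\ge b_F^2/2\quad\text{a.s.}
$$
\end{theorem}

\begin{proof}
Divide the cube into $n^d$ cells $[s,s']$ of side $1/n$. For $t$ in such a cell,
$$
|H_n(t)-F_n(t)|\le\max\big(H_n(s')-F_n(s),\,F_n(s')-H_n(s)\big).
$$
Both terms on the right are $U$-statistics of degree two with kernels in $[-1,1]$. For a uniform sample their means are at most $d/n$. Hoeffding's inequality for $U$-statistics \cite{H63} and the union bound give \eqref{tail}.

Under the alternative, $F_n\to F$ and $H_n\to H$ a.s.\ at each point, by the strong law for $U$-statistics. The convergence is uniform, because the limits have continuous marginals. Thus $D_n\to b_F$, and $b_F>0$ by Theorem \ref{main}. The bound on $L_n$ now follows from \eqref{tail}, and it implies consistency.
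\end{proof}

The theorem covers all absolutely continuous alternatives. The excluded laws can be recognized from two observations: they satisfy $\ln X^{(1)}_i\ln X^{(2)}_j=\ln X^{(1)}_j\ln X^{(2)}_i$ for some $i\ne j$, an event of probability zero under $H_0$. Adding this event to the critical region gives a test of the same size which is consistent against every alternative with continuous marginals. Critical values can be obtained by simulating uniform samples.

\section{Local asymptotic optimality}

In \cite{NV} the statistic is fixed, and the alternatives for which it is locally optimal are found. We can now do this in any dimension, and also answer the converse question of which alternatives can be detected efficiently by the Puri--Rubin identity.

\begin{theorem}
Let $d\ge1$ and let $g_\theta$ be a regular alternative.

{\rm(i)} For a centred polynomial $f$ with $\langle Af,h\rangle>0$, the statistic $I_n^f$ has local efficiency one iff
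$$
h=c\,Af+\sum_{j=1}^dc_j(1+\ln x_j)
$$
for some $c>0$ and real $c_1,\dots,c_d$.

{\rm(ii)} For every $\delta>0$ there is a centred polynomial $f$, depending on $h$, such that $\operatorname{eff}(I^f)>1-\delta$.
\end{theorem}

\begin{proof}
Part (i) is the equality case of the Cauchy--Schwarz inequality in \eqref{eff}. For (ii), Lemma \ref{iso} gives $f_0\in L_0^2$ with $Af_0=h_0$. Choose centred polynomials $f$ converging to $f_0$ in $L^2$. Then $Af\to h_0$, and \eqref{eff} tends to one.
\end{proof}

Thus, to first order, the comparison of $X\diamond Y$ with $X$ removes the $d$ unknown parameters and loses nothing else, either about the marginals or about the dependence.

\end{document}
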